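# Shared Revenue Reduces Two-Sided Envy in Social Commerce Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the social commerce model of Gupta et al. (WWW 2023), $n$ products are allocated to $m$ re-sellers under cardinality constraints on both sides. A re-seller may envy another re-seller's products, and a producer may envy another producer's re-sellers. In this model both sides value a match by the same number, its expected revenue. We ask whether this makes envy easier to control on both sides at once, and show that it does.

Scale the match revenues to $[0,1]$, let $d$ be the smaller of the two upper cardinality bounds, and let $N=m+n$. Whenever the constraints are feasible, some feasible allocation gives every participant additive envy $O(d^{1/5}\log^{6/5}N+\log^{3/2}N)$. When the two sides may value matches differently, envy $\Omega(\sqrt d)$ can be unavoidable already for $N=4d$. Our proof builds a market equilibrium whose prices solve a Sylvester equation. These prices are close to a matrix of low rank, which makes the equilibrium cheap to round. The result concerns existence: we do not give a polynomial-time algorithm or show that the exponent $1/5$ is optimal.

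**Keywords:** Social Commerce, Two-Sided Fairness, Envy, Pseudo-Markets, Discrepancy

## 1 Introduction

A social commerce platform decides which re-sellers promote which products, and so determines the income of both groups. Gupta et al. [1] model this decision as fair division with lower and upper bounds on the length of each re-seller's list and on the exposure of each product. They consider envy-freeness for both sides, but set it aside in favour of Nash social welfare. The negative results of Freeman et al. [2] are discouraging, and the positive result of Gollapudi et al. [3] needs two-valued utilities.

Their model, however, has a feature that general two-sided markets lack. A re-seller and a producer earn from the same sales, so one matrix describes the preferences of both. This suggests a question: *does shared revenue lower the amount of envy that a platform must tolerate?* The two standard approaches do not answer it.

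- *Random allocation ignores the shared matrix.* Dependent rounding [4] of the uniform allocation gives envy $O(\sqrt{D\log N}+\log N)$, where $D$ is the larger upper cardinality bound. A square root is unavoidable for any method that also handles conflicting preferences.
- *Efficiency conflicts with fairness.* Even with shared utilities in $\{0,1,2\}$, there may be no Pareto optimal fractional matching that is envy-free on both sides [5]. So we cannot start from an efficient envy-free equilibrium, as one does in one-sided markets.

This paper makes the following contributions.

- **Envy below the square root:** For every shared revenue matrix with entries in $[0,1]$ and all feasible constraints, we prove that an allocation with additive envy $O(d^{1/5}\log^{6/5}N+\log^{3/2}N)$ exists. When $N$ is polynomial in $d$, this is polynomially smaller than the worst case for conflicting preferences. Only the smaller upper bound $d$ enters, and it does so for both sides (§3).
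- **An equilibrium with simple prices:** We construct a fractional allocation supported by one matrix of thresholds that serves both sides. If re-sellers tolerate a relative envy of $\varepsilon$, this matrix has approximate rank $O(\varepsilon^{-1/2}\log^2N)$, whatever the rank of the revenue matrix (§4).

## 2 Product Allocation with Shared Revenue

We first recall the model of [1], and then define envy on its two sides.

### 2.1 Revenue on Both Sides

There are re-sellers $u_1,\dots,u_m$ and products $p_1,\dots,p_n$, with $m,n\ge2$. We identify each product with its producer, and call re-sellers and producers *participants*.

For a matrix $Z$, we write $Z_i$ for row $i$ and $Z^j$ for column $j$. We also write $\|Z\|_1=\sum_{i,j}|Z_{ij}|$ and $\langle Z,Y\rangle=\sum_{i,j}Z_{ij}Y_{ij}$.

**Definition 1 (Utility).** The expected revenue from allocating $p_j$ to $u_i$ is $W_{ij}=E_{ij}\cdot\mathrm{rev}(j)$, where $E_{ij}$ is the probability of a sale and $\mathrm{rev}(j)$ is the revenue per sale. After scaling, $W$ is an arbitrary matrix in $[0,1]^{m\times n}$.

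An *allocation* is a matrix $A\in\{0,1\}^{m\times n}$. Re-seller $u_i$ has utility $W_i\cdot A_i$, and producer $p_j$ has utility $W^j\cdot A^j$. Paying a participant a fixed personal share of this revenue does not change her preferences.

We denote by $w(v)\le1$ the value of participant $v$'s best match. Thus $w(u_i)=\max_jW_{ij}$ and $w(p_j)=\max_iW_{ij}$.

### 2.2 Two-Sided Constraints

Given nonnegative integers $L_1,L_2,R_1,R_2$, an allocation is *feasible* if

$$L_1\le\sum_jA_{ij}\le L_2\quad\text{for all } i,\qquad R_1\le\sum_iA_{ij}\le R_2\quad\text{for all } j.$$

We put $d=\min\{L_2,R_2\}$. Throughout, $N$ is any integer with $N\ge m+n$. The default is $N=m+n$, and a larger choice shrinks the term $1/N$ in our theorems.

**Definition 2 (Envy).** Under an allocation $A$,

$$\mathrm{envy}(u_i)=\max_k\,W_i\cdot(A_k-A_i),\qquad \mathrm{envy}(p_j)=\max_l\,W^j\cdot(A^l-A^j).$$

So a producer's envy is the extra revenue her product would earn with the re-sellers of another product.

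## 3 Two-Sided Envy under Cardinality Constraints

We begin with a benchmark in which the two sides disagree, and then state what changes when they share $W$.

### 3.1 Conflicting Utilities

The following bound comes from a standard type of discrepancy argument (cf. [18, 19]).

**Proposition 1.** *Let $m=n>1024$ be even, and let $L_1=L_2=R_1=R_2=n/2$. There is a matrix $W\in\{0,1\}^{n\times n}$ with the following property. If re-sellers value matches by $W_{ij}$ and producers by $1-W_{ij}$, then every feasible allocation gives some participant envy at least $\sqrt n/1024$.*

*Proof.* See Appendix A. ∎

### 3.2 Shared Utilities

Our main theorem trades a small relative envy on one side for a small additive envy on both.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $W\in[0,1]^{m\times n}$ and $\varepsilon\in[1/N,1]$, and suppose that a feasible allocation exists. Then some feasible allocation $A$ satisfies, for all $i$ and $j$,*

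$$\mathrm{envy}(u_i)\le\varepsilon\,W_i\cdot A_i+C\varepsilon^{-1/4}(\ln N)^{3/2}\,w(u_i)+1/N,$$

$$\mathrm{envy}(p_j)\le C\varepsilon^{-1/4}(\ln N)^{3/2}\,w(p_j)+1/N.$$

*Proof.* See §4.4. ∎

**Theorem 2.** *Let $W\in[0,1]^{m\times n}$, and suppose that a feasible allocation exists. Then there is a feasible allocation in which every participant $v$ satisfies*

$$\mathrm{envy}(v)\le O\!\left(d^{1/5}(\ln N)^{6/5}+(\ln N)^{3/2}\right)w(v)+1/N.$$

*Proof.* We may assume $L_2\le n$, $R_2\le m$ and $d\ge1$. Theorem 1 applies equally to the transposed instance, so we may also assume $d=L_2$. Then $W_i\cdot A_i\le d\,w(u_i)$. Take

$$\varepsilon=\min\{1,\ d^{-4/5}(\ln N)^{6/5}\}\ge1/N.$$

Then $\varepsilon d\le d^{1/5}(\ln N)^{6/5}$, and $\varepsilon^{-1/4}(\ln N)^{3/2}$ is the larger of $d^{1/5}(\ln N)^{6/5}$ and $(\ln N)^{3/2}$. ∎

Under the constraints of Proposition 1, shared revenue therefore lowers the worst-case envy from $\Omega(\sqrt n)$ to $O(n^{1/5}\log^{6/5}n)$.

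An allocation is *envy-free up to $c$ items* if each participant's envy of any other bundle disappears once at most $c$ items are removed from that bundle.

**Corollary 1.** *In the setting of Theorem 2, suppose that every positive entry of $W$ is at least $1/\kappa$. Then some feasible allocation is envy-free up to $c$ items on both sides, with $c=O\big(\kappa\,(d^{1/5}\log^{6/5}N+\log^{3/2}N)\big)$.*

*Proof.* Each positively valued item removed from the envied bundle lowers its value by at least $1/\kappa$. If no such item remains, there is no envy. ∎

## 4 Proposed Construction

We prove Theorem 1 in three steps. We find a fractional equilibrium (§4.1), show that its prices have low approximate rank (§4.2), and round it (§4.3).

Take any feasible allocation, and let $\rho$ be the fraction of its entries that equal $1$. Then $\rho mn$ is an integer, $L_1\le\rho n\le L_2$, and $R_1\le\rho m\le R_2$. If $\rho\in\{0,1\}$, this allocation has no envy. We therefore assume $0<\rho<1$.

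### 4.1 A Threshold Equilibrium

We put a weight on every possible complaint. Let $\Delta$ be the simplex of nonnegative weights $\lambda_{ik}$ and $\mu_{jl}$ with total sum $1$. They are indexed by ordered pairs of distinct re-sellers and of distinct products. We regard $\lambda$ and $\mu$ as matrices with zero diagonal, and put $\alpha_i=\sum_k\lambda_{ik}$ and $\beta_j=\sum_l\mu_{jl}$.

For $\varepsilon,\eta\in(0,1]$, define

$$\Lambda=\mathrm{diag}\big((1+\varepsilon)\alpha_i+\eta\big)-\lambda^{\top},\qquad M=\mathrm{diag}(\beta_j)-\mu,\qquad \mathcal S(Z)=\Lambda Z+ZM.\tag{1}$$

Call a matrix *additive* if its entries have the form $a_i+b_j$. An additive matrix has rank at most $2$.

**Lemma 1.** *There exist weights $(\lambda,\mu)\in\Delta$, a real $m\times n$ matrix $K$, and a matrix $x\in[0,1]^{m\times n}$ with row sums $\rho n$ and column sums $\rho m$, such that:*

*(a) $x_{ij}=1$ whenever $W_{ij}>K_{ij}$, and $x_{ij}=0$ whenever $W_{ij}<K_{ij}$.*

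*(b) For all $i\ne k$ and $j\ne l$,*

$$K_i\cdot(x_k-x_i)\le\varepsilon K_i\cdot(x_i-\rho\mathbf 1)+\eta mn,\qquad K^j\cdot(x^l-x^j)\le\eta mn.$$

*(c) The matrix $B=\mathcal S(K)$ is additive, and $\|B\|_1\le20(mn)^2/\eta$.*

*Proof.* See Appendix B.1. ∎

One can read $K_{ij}$ as a price that the match must cover. By (a), $(W_{ij}-K_{ij})(t-x_{ij})\le0$ for every $t\in[0,1]$. Summing along a row or a column gives

$$W_i\cdot(z-x_i)\le K_i\cdot(z-x_i),\qquad W^j\cdot(z'-x^j)\le K^j\cdot(z'-x^j)\tag{2}$$

for all $z\in[0,1]^n$ and $z'\in[0,1]^m$.

Thus envy measured in prices bounds envy measured in revenue. This is where shared revenue matters: a single threshold condition gives the inequality for both sides.

### 4.2 The Thresholds Have Low Approximate Rank

Property (c) is a Sylvester equation $\Lambda K+KM=B$ whose right-hand side has rank at most $2$. The tolerance $\varepsilon$ separates the spectra of $\Lambda$ and $-M$ by an angle of order $\sqrt\varepsilon$. This forces $K$ to be close to a matrix of low rank.

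**Lemma 2.** *Let $(\lambda,\mu)\in\Delta$, and let $K$ be a real matrix such that $B=\mathcal S(K)$ has rank at most $2$. For every integer $t\ge1$ there is a real matrix $\tilde K$ with*

$$\operatorname{rank}\tilde K=O\!\left(t\,\varepsilon^{-1/2}\log\frac2\eta\right),\qquad \|K-\tilde K\|_1\le\frac{2^{10-t}}{\varepsilon\eta^2}\,\|B\|_1 .$$

*Proof.* See Appendix B.2. ∎

### 4.3 Rounding

The rounding keeps $T$ linear statistics of each bundle fixed until the bundle has only $O(T)$ fractional entries. The remaining entries then cause an error of order $\sqrt T$, up to a logarithmic factor.

In the next lemma, $\mathcal E(v)$ is the set of edges at a vertex $v$, and $x_v$ is the restriction of $x$ to $\mathcal E(v)$.

**Lemma 3.** *Consider a bipartite graph with edge set $\mathcal E$, and let $x\in[0,1]^{\mathcal E}$ have an integer sum at every vertex. For each vertex $v$, let $V_v\subseteq\mathbb R^{\mathcal E(v)}$ be a subspace of dimension at most $T$, and let $\mathcal T_v\subseteq[-1,1]^{\mathcal E(v)}$ be a set of test vectors. Suppose that $\sum_v|\mathcal T_v|\le Q$, where $Q\ge2$ and $T\ge17\ln Q$.*

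*Then there exist $A\in\{0,1\}^{\mathcal E}$ and vectors $z_v\in[0,1]^{\mathcal E(v)}$ such that:*

*(a) $A$ has the same vertex sums as $x$, and agrees with $x$ wherever $x$ is integral.*

*(b) $z_v-x_v$ is orthogonal to $V_v$ for every $v$.*

*(c) $\tau\cdot(A_v-z_v)\le2+2\sqrt{10(T+1)\ln Q}$ for every $v$ and every $\tau\in\mathcal T_v$.*

*Proof.* See Appendix B.3. ∎

### 4.4 Proof of Theorem 1

**The equilibrium.** Apply Lemma 1 with $\eta=N^{-3}$. Since $mn\le N^2/4$, we have $\eta mn\le1/(4N)$ and $\|B\|_1\le2N^7$. Next apply Lemma 2 with $t=\lceil13+15\log_2N\rceil$. Since $\varepsilon\ge1/N$, we obtain $\tilde K$ with

$$r:=\operatorname{rank}\tilde K=O(\varepsilon^{-1/2}\log^2N),\qquad\|K-\tilde K\|_1\le\frac1{4N}.$$

**The rounding instance.** View $x$ as a weighting of the complete bipartite graph on re-sellers and products. Join a dummy product to every re-seller with weight $\lceil\rho n\rceil-\rho n$. Join a dummy re-seller to every real product with weight $\lceil\rho m\rceil-\rho m$. All vertex sums are now integers, because $\rho mn$ is an integer.

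We choose the subspaces and tests as follows, extending all vectors by zero on dummy edges.

- At $u_k$, the subspace is spanned by $W_k$ and the rows of $\tilde K$. The tests are $\pm W_i/w(u_i)$ for all nonzero rows $W_i$.
- At $p_l$, the subspace is spanned by $W^l$ and the columns of $\tilde K$. The tests are $\pm W^j/w(p_j)$ for all nonzero columns $W^j$.
- The two dummy vertices have the zero subspace and no tests.

Apply Lemma 3 with $Q=2N^2$ and $T=\max\{r+1,\lceil17\ln Q\rceil\}$. Denote the bound in part (c) by $\delta$, so that $\delta=O(\varepsilon^{-1/4}\log^{3/2}N)$.

**Feasibility.** Delete the dummy edges. By Lemma 3(a), each row sum of $A$ is $\lfloor\rho n\rfloor$ or $\lceil\rho n\rceil$, and each column sum is $\lfloor\rho m\rfloor$ or $\lceil\rho m\rceil$. Hence $A$ is feasible.

**Envy.** Write $z_k$ for the vector that Lemma 3 assigns to $u_k$, without its dummy coordinate. Fix $i\ne k$. By Lemma 3(b), $W_i\cdot z_i=W_i\cdot x_i$. Lemma 3(c) then gives

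$$W_i\cdot A_k\le W_i\cdot z_k+\delta\,w(u_i),\qquad W_i\cdot x_i\le W_i\cdot A_i+\delta\,w(u_i).\tag{3}$$

Lemma 3(b) also gives $\tilde K_i\cdot(z_k-x_k)=0$. Using (2) and Lemma 1(b), we get

$$\begin{aligned}W_i\cdot(z_k-x_i)&\le K_i\cdot(z_k-x_i)\\&=K_i\cdot(x_k-x_i)+(K_i-\tilde K_i)\cdot(z_k-x_k)\\&\le\varepsilon K_i\cdot(x_i-\rho\mathbf 1)+\frac1{2N}.\end{aligned}$$

Applying (2) with $z=\rho\mathbf 1$ shows that $K_i\cdot(x_i-\rho\mathbf 1)\le W_i\cdot(x_i-\rho\mathbf 1)\le W_i\cdot x_i$. Combining these bounds with (3) yields

$$W_i\cdot(A_k-A_i)\le\varepsilon\,W_i\cdot A_i+3\delta\,w(u_i)+\frac1{2N}.$$

The same computation applies to columns, where Lemma 1(b) has no $\varepsilon$ term. It gives

$$W^j\cdot(A^l-A^j)\le2\delta\,w(p_j)+\frac1{2N}.\qquad∎$$

## 5 Related Work

**Two-sided envy:** Freeman et al. [2] introduced double envy-freeness up to one match. They showed that an ordinal strengthening of it can fail, and obtained positive results when the agents on each side agree on a ranking. The closest earlier work on shared utilities is that of Gollapudi et al. [3]. They achieve envy-freeness up to one match for symmetric two-valued utilities, in a model where a pair may be matched repeatedly. Our bound is weaker, but it allows arbitrary shared values and uses each pair at most once. Patro et al. [6] bound the envy of customers and give producers an exposure guarantee. We know of no published bound below the square root for arbitrary shared utilities.

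**Pseudo-markets:** Hylland and Zeckhauser [7] obtain envy-free fractional assignments from prices. Extensions to two-sided markets use personalized prices [8, 9]. Cole and Tao [10] use a fixed point in which weights respond to envy. Lemma 1 follows this tradition. Its new feature is that the personalized prices are tied to the envy weights by a Sylvester equation. It does not assert Pareto optimality, which is consistent with the impossibility result of Tröbst and Vazirani [5].

**Sylvester equations:** The contour formula that we use is due to Rosenblum [11]. It is well known that separated spectra and a low-rank right-hand side give solutions of low approximate rank [12, 13]. Lemma 2 applies this principle to the non-normal matrices in (1).

**Discrepancy and rounding:** Lemma 3 combines the constraint dropping of Beck and Fiala [14] with concentration, an idea developed in general by Bansal [15]. Its potential argument is in the style of [16, 17]. Discrepancy also yields square-root bounds for fair division among groups [19] and with externalities [20].

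## 6 Conclusion

When re-sellers and producers value matches by the same matrix in $[0,1]^{m\times n}$, all feasible cardinality constraints admit an allocation with additive envy $d^{1/5}\,\mathrm{polylog}(N)$ on both sides. For $N$ polynomial in $d$, this is polynomially better than what can be guaranteed under conflicting preferences.

The guarantee is asymptotic, and it says nothing about how total revenue compares with the optimum. Two questions remain open. The first is whether such an allocation can be found in polynomial time, since Lemma 1 rests on a fixed-point theorem. The second is the true order of the envy: we have no lower bound for shared utilities that grows with $d$.

## References

[1] A. Gupta, S. J. Nagori, A. Chakraborty, R. Vaish, S. Ranu, P. P. Nadkarni, N. V. Dasararaju, and M. Chelliah. Towards fair allocation in social commerce platforms. *WWW*, 2023. arXiv:2402.12759.

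[2] R. Freeman, E. Micha, and N. Shah. Two-sided matching meets fair division. *IJCAI*, 2021.

[3] S. Gollapudi, K. Kollias, and B. Plaut. Almost envy-free repeated matching in two-sided markets. *WINE*, 2020.

[4] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM*, 2006.

[5] T. Tröbst and V. V. Vazirani. Cardinal-utility matching markets: The quest for envy-freeness, Pareto-optimality, and efficient computability. arXiv:2402.08851, 2024.

[6] G. K. Patro, A. Biswas, N. Ganguly, K. P. Gummadi, and A. Chakraborty. FairRec: Two-sided fairness for personalized recommendations in two-sided platforms. *WWW*, 2020.

[7] A. Hylland and R. Zeckhauser. The efficient allocation of individuals to positions. *J. Political Economy*, 1979.

[8] V. Manjunath. Fractional matching markets. *Games and Economic Behavior*, 2016.

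[9] F. Echenique, A. Miralles, and J. Zhang. Constrained pseudo-market equilibrium. *American Economic Review*, 2021.

[10] R. Cole and Y. Tao. On the existence of Pareto efficient and envy-free allocations. *J. Economic Theory*, 2021.

[11] M. Rosenblum. On the operator equation $BX-XA=Q$. *Duke Math. J.*, 1956.

[12] L. Grasedyck. Existence of a low rank or $\mathcal H$-matrix approximant to the solution of a Sylvester equation. *Numer. Linear Algebra Appl.*, 2004.

[13] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.

[14] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.

[15] N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

[16] A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*, 2017.

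[17] N. Bansal, A. Laddha, and S. Vempala. A unified approach to discrepancy minimization. *APPROX/RANDOM*, 2022.

[18] J. Spencer. Six standard deviations suffice. *Trans. AMS*, 1985.

[19] P. Manurangsi and W. Suksompong. Almost envy-freeness for groups: Improved bounds via discrepancy theory. *Theoret. Comput. Sci.*, 2022.

[20] F. Connor, M. Dupré la Tour, V. V. Narayan, and Š. Schierreich. Tight asymptotic bounds for fair division with externalities. arXiv:2601.13287, 2026.

## Appendix

### A Non-Existence Proof

**Proof of Proposition 1.** Let $H$ be a uniformly random $n\times n$ sign matrix, and fix $\sigma\in\{\pm1\}^n$. Each $H_i\cdot\sigma$ takes only even values, each with probability at most $1/\sqrt n$. Hence

$$\Pr\big[\,|H_i\cdot\sigma|\le\sqrt n/32\,\big]\le\frac1{32}+\frac1{\sqrt n}<\frac1{16}.$$

The probability that this event occurs for at least $n/2$ rows is less than $2^n16^{-n/2}=2^{-n}$. By a union bound over $\sigma$, we can fix $H$ such that

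$$\|H\sigma\|_1\ge n^{3/2}/64\quad\text{for all }\sigma\in\{\pm1\}^n.\tag{4}$$

Put $W_{ij}=(1+H_{ij})/2$. Let $A$ be a feasible allocation with maximum envy $c\ge0$. Put $Y_{ij}=A_{ij}-\frac12$ and $G=HY^{\top}$. All row and column sums of $Y$ vanish. Each row of $2Y$ is a sign vector, so (4) gives $\|G\|_1\ge n^{5/2}/128$.

The bound on the re-sellers' envy says that $G_{ik}\le G_{ii}+2c$ for all $i,k$. Each row of $G$ sums to zero. Therefore $G_{ii}+2c\ge0$, and

$$\sum_k|G_{ik}|=2\sum_k\max\{G_{ik},0\}\le2n(G_{ii}+2c).$$

The bound on the producers' envy says that $H^j\cdot(Y^j-Y^l)\le2c$ for all $j,l$. Averaging over $l$ gives $H^j\cdot Y^j\le2c$. Hence $\sum_iG_{ii}=\langle H,Y\rangle\le2cn$.

It follows that $\|G\|_1\le8cn^2$, and so $c\ge\sqrt n/1024$. ∎

### B Existence Proofs

#### B.1 Proof of Lemma 1

**The operator $\mathcal S$.** Apply Gershgorin's theorem to the columns of $\Lambda$ and the rows of $M$. The eigenvalues of $\Lambda$ have real part at least $\eta$, and those of $M$ have nonnegative real part. The eigenvalues of $\mathcal S$ are their pairwise sums. So $\mathcal S$ is invertible, and $\mathcal S^{-1}$ is continuous on $\Delta$.

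Column $i$ of $\Lambda$ has absolute sum at most $3\alpha_i+1$, and row $j$ of $M$ has absolute sum $2\beta_j$. Since $\max_i\alpha_i+\max_j\beta_j\le1$,

$$\|\mathcal S(Z)\|_1\le4\|Z\|_1.\tag{5}$$

For $x\in[0,1]^{m\times n}$, put $y_{ij}=x_{ij}-\rho$, and define

$$g_{ik}(Z)=Z_i\cdot(x_k-x_i)-\varepsilon Z_i\cdot y_i,\qquad g'_{jl}(Z)=Z^j\cdot(x^l-x^j).$$

Expanding (1) gives the identity

$$\langle\mathcal S(Z),y\rangle=\eta\langle Z,y\rangle-\sum_{i\ne k}\lambda_{ik}\,g_{ik}(Z)-\sum_{j\ne l}\mu_{jl}\,g'_{jl}(Z).\tag{6}$$

**The fixed point.** Let $\mathcal B$ be the set of additive matrices $B$ with $\|B\|_1\le21(mn)^2/\eta$. Given a point $(x,B,(\lambda,\mu))$ of the compact convex set $[0,1]^{m\times n}\times\mathcal B\times\Delta$, put $K=\mathcal S^{-1}(B)$. Map this point to the set of all triples $(\hat x,\hat B,(\hat\lambda,\hat\mu))$ such that:

1. $\hat x$ maximizes $\langle W-K,\hat x\rangle$ over $[0,1]^{m\times n}$;
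2. $\hat B$ maximizes $\langle\hat B,y\rangle$ over $\mathcal B$;
3. $(\hat\lambda,\hat\mu)$ maximizes $\sum\hat\lambda_{ik}g_{ik}(K)+\sum\hat\mu_{jl}g'_{jl}(K)$ over $\Delta$.

Each objective is linear, with coefficients that are continuous in the given point. So the map has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which we now examine. Condition 1 gives (a).

**The prices are bounded.** Put $F=W-K$. By (a), all $g_{ik}(F)$ and $g'_{jl}(F)$ are nonpositive. Moreover,

$$F_{ij}y_{ij}\ge\min\{\rho,1-\rho\}\,|F_{ij}|\ge\frac{|F_{ij}|}{mn}.$$

So (6) gives $\langle\mathcal S(F),y\rangle\ge\eta\|F\|_1/(mn)$. Since $0\in\mathcal B$, condition 2 and (5) imply

$$0\le\langle B,y\rangle=\langle\mathcal S(W),y\rangle-\langle\mathcal S(F),y\rangle\le4mn-\frac{\eta\|F\|_1}{mn}.$$

Hence $\|F\|_1\le4(mn)^2/\eta$ and $\|K\|_1\le5(mn)^2/\eta$. Now (5) gives (c).

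**The market clears.** By (c), $B$ is an interior point of $\mathcal B$ within the space of additive matrices. It maximizes a linear function there, so that function vanishes on all additive matrices. Thus every row sum and column sum of $y$ is zero, and $x$ has the required sums.

Finally, $\langle\mathcal S(K),y\rangle=\langle B,y\rangle=0$. By (6) and $\langle F,y\rangle\ge0$,

$$\sum\lambda_{ik}g_{ik}(K)+\sum\mu_{jl}g'_{jl}(K)=\eta\langle K,y\rangle\le\eta\langle W,y\rangle\le\eta mn.$$

By condition 3, the left side equals the largest of the numbers $g_{ik}(K)$ and $g'_{jl}(K)$. This proves (b). ∎

#### B.2 Proof of Lemma 2

Put $s=\sqrt\varepsilon/4$. Let $\Gamma$ be the positively oriented boundary of

$$\Omega=\{\zeta\in\mathbb C:\ \eta/2\le|\zeta|\le8,\ \operatorname{Re}\zeta\ge s|\zeta|\}.$$

It consists of two circular arcs and two segments, and its length is less than $16\pi$.

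**Resolvent bounds.** We claim that for all $\zeta\in\Gamma$ and all $i,j$,

$$|\zeta-\Lambda_{ii}|-\alpha_i\ge s|\zeta|,\qquad|\zeta+\beta_j|-\beta_j\ge s|\zeta|.\tag{7}$$

The second inequality follows from $\operatorname{Re}\zeta\ge s|\zeta|$. For the first, recall that $\Lambda_{ii}=(1+\varepsilon)\alpha_i+\eta\in[\eta,3]$. There are three cases.

- On the inner arc, the left side is at least $\eta-\eta/2=|\zeta|$.
- On the outer arc, it is at least $8-3-1\ge8s$.
- On the segments, $\zeta=|\zeta|(s\pm\mathrm i\sqrt{1-s^2})$. Put $\gamma=1/(1+\varepsilon)$. Then $1-\gamma^2\ge3\varepsilon/4$ and $1-s^2\ge15/16$, so $(1-\gamma^2)(1-s^2)\ge4s^2$. By the Cauchy–Schwarz inequality,

$$|\zeta-\Lambda_{ii}|\ge\gamma\,(\Lambda_{ii}-s|\zeta|)+\sqrt{(1-\gamma^2)(1-s^2)}\;|\zeta|\ge\alpha_i+s|\zeta|.$$

This proves (7). So $\zeta I-\Lambda$ is diagonally dominant by columns and $\zeta I+M$ is diagonally dominant by rows, both with margin $s|\zeta|$. Consequently, for every complex $m\times n$ matrix $Z$,

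$$\|(\zeta I-\Lambda)^{-1}Z\|_1\le\frac{\|Z\|_1}{s|\zeta|},\qquad\|Z(\zeta I+M)^{-1}\|_1\le\frac{\|Z\|_1}{s|\zeta|}.\tag{8}$$

**An integral formula.** By (7), the column Gershgorin discs of $\Lambda$ do not meet $\Gamma$. Their centres lie inside $\Gamma$, so all eigenvalues of $\Lambda$ do too. The eigenvalues of $-M$ have nonpositive real part, so they lie outside $\Omega$.

From $B=K(\zeta I+M)-(\zeta I-\Lambda)K$ we get

$$(\zeta I-\Lambda)^{-1}B(\zeta I+M)^{-1}=(\zeta I-\Lambda)^{-1}K-K(\zeta I+M)^{-1}.$$

Integrating along $\Gamma$ gives

$$K=\frac1{2\pi\mathrm i}\oint_\Gamma(\zeta I-\Lambda)^{-1}B\,(\zeta I+M)^{-1}\,d\zeta.\tag{9}$$

**Truncation.** Cut $\Gamma$ into $q=O(s^{-1}\log(2/\eta))$ pieces such that piece $a$ contains a point $\zeta_a$ with $|\zeta-\zeta_a|\le s|\zeta_a|/2$ throughout the piece. Geometric spacing on the segments and equal spacing on the arcs achieve this.

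Put $X_a=(\zeta_aI-\Lambda)^{-1}$. On piece $a$,

$$(\zeta I-\Lambda)^{-1}=\sum_{b\ge0}(\zeta_a-\zeta)^bX_a^{b+1}.$$

By (8), the terms with $b\ge t$ have total $\ell_1$ operator norm at most $2^{1-t}/(s|\zeta_a|)$. Drop these terms in (9), and call the resulting matrix $K'$. Since $|\zeta|\ge\eta/2$ on $\Gamma$,

$$\|K-K'\|_1\le8\cdot2^{1-t}\left(\frac2{s\eta}\right)^2\|B\|_1=\frac{2^{10-t}}{\varepsilon\eta^2}\,\|B\|_1.$$

Every column of $K'$ lies in the span of the columns of the $qt$ matrices $X_a^{b+1}B$ with $b<t$. Each of these matrices has rank at most $2$, so $\operatorname{rank}K'\le2qt$. The real part $\tilde K$ of $K'$ has rank at most $4qt$ and is at least as close to $K$. ∎

#### B.3 Proof of Lemma 3

We change $x$ in steps, preserving all vertex sums and never moving an integral edge. Let $f(v)$ be the current number of fractional edges at $v$. Since the vertex sums are integers, $f(v)\ne1$. Call $v$

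- *locked* if $f(v)\ge3(T+1)$;
- *active* if $3\le f(v)<3(T+1)$;
- *finished* if $f(v)\le2$.

Statuses are updated between steps. Let $z_v$ be the value of $x_v$ at the first time that $v$ is not locked.

**The potential.** Put

$$\theta=\sqrt{\frac{\ln Q}{10(T+1)}}\le\frac1{13},\qquad\nu(x_v)=\sum_{e\in\mathcal E(v)}x_e(1-x_e).$$

For $\tau\in\mathcal T_v$, let $\varphi_{v,\tau}=1$ while $v$ is locked. From then on, let

$$\varphi_{v,\tau}=\exp\Big(\theta\,\tau\cdot(x_v-z_v)+13\theta^2\big(\nu(x_v)-\nu(z_v)\big)\Big),$$

and freeze this value when $v$ becomes finished. Let $\Phi$ be the sum of all the $\varphi_{v,\tau}$. Initially $\Phi\le Q$, and status updates do not change $\Phi$.

**The permitted directions.** Suppose that some edge is fractional. Let $\mathcal H$ be the space of vectors $h$ that are supported on fractional edges, sum to zero at every vertex, and satisfy $h_v\perp V_v$ at every locked vertex. Counting variables and constraints gives

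$$\dim\mathcal H\ge\sum_{v:\,f(v)\ge2}\Big(\frac{f(v)}2-1\Big)-T\cdot\#\{\text{locked vertices}\}\ge\frac16\sum_{v:\,f(v)\ge3}f(v).\tag{10}$$

If no vertex has $f(v)\ge3$, the fractional edges form even cycles, and alternating signs on one cycle give a vector in $\mathcal H$. So $\mathcal H\ne\{0\}$ in every case.

**One step.** Move to a minimizer of $\Phi$ on $(x+\mathcal H)\cap[0,1]^{\mathcal E}$. Among the minimizers, choose one of largest Euclidean norm. This does not increase $\Phi$. We claim that a new edge becomes integral.

Suppose not. Then from the new point we can move a short distance in both directions along any $h\in\mathcal H$. For a fractional edge $e$, let $\omega_e$ be the sum of $\varphi_{v,\tau}$ over the active endpoints $v$ of $e$ and all $\tau\in\mathcal T_v$. Let $\mathcal E_+$ be the set of fractional edges with $\omega_e>0$. By (10), $|\mathcal E_+|\le6\dim\mathcal H$.

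If some nonzero $h\in\mathcal H$ vanishes on $\mathcal E_+$, then $\Phi$ is constant along $h$. This contradicts the choice of largest norm. So restriction embeds $\mathcal H$ in $\mathbb R^{\mathcal E_+}$, which we equip with the norm $\|h\|_\omega^2=\sum_e\omega_eh_e^2$.

The second derivative of $\Phi$ along $h$ is

$$\Psi(h)-26\theta^2\|h\|_\omega^2,\qquad\text{where}\quad\Psi(h)=\sum_{v\text{ active}}\ \sum_{\tau\in\mathcal T_v}\varphi_{v,\tau}\,(\xi_{v,\tau}\cdot h_v)^2.$$

Here $\xi_{v,\tau}$ is the gradient of the exponent. Its entries $\theta\tau_e+13\theta^2(1-2x_e)$ have absolute value at most $2\theta$.

The form $\Psi$ is positive semidefinite on $\mathbb R^{\mathcal E_+}$, and its diagonal entry at $e$ is at most $4\theta^2\omega_e$. So its trace relative to $\|\cdot\|_\omega$ is at most $4\theta^2|\mathcal E_+|\le24\theta^2\dim\mathcal H$. Hence some member $h$ of an orthonormal basis of $\mathcal H$ has $\Psi(h)\le24\theta^2$. The second derivative along this $h$ is negative, which contradicts minimality. This proves the claim.

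**The outcome.** After at most $|\mathcal E|$ steps we reach an integral vector $A$, which satisfies (a). Every step taken while $v$ is locked is orthogonal to $V_v$, which gives (b).

When $v$ becomes finished, we have $\varphi_{v,\tau}\le\Phi\le Q$. Also $\nu(x_v)\ge0$ and $\nu(z_v)\le3(T+1)/4$. At that time, therefore,

$$\tau\cdot(x_v-z_v)\le\frac{\ln Q}\theta+10\,\theta\,(T+1)=2\sqrt{10(T+1)\ln Q}.$$

At most two edges at $v$ move afterwards, and they add at most $2$ to the left side. This proves (c). ∎
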